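# Guaranteeing Approximate Objective Measures in Every Finite Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intransitivity is commonly taken to mean that a coevolutionary algorithm has no objective to optimize. We show that it need not, if the objective is a function of the population and individuals have suitably unequal lifetimes. We study steady-state coevolution with full mixing and random replacement. For every symmetric zero-sum game with $N$ genotypes and payoffs in $[-1,1]$, we construct a fixed function on populations of size $O(\varepsilon^{-2}\log(N/\varepsilon))$ whose expected increase equals the subjective fitness of the newcomer to within $\varepsilon$, for every population and every newcomer. The replacement probabilities depend only on $N$ and $\varepsilon$. Among all finite payoff matrices, such measures exist for arbitrarily small $\varepsilon$ exactly when the matrix is antisymmetric or symmetric up to column shifts. We also prove lower bounds on the population size and on the spread of lifetimes. Finally, we show that chance is needed: with a deterministic replacement rule that sees only payoffs, guaranteeing even an ordinal measure in all such zero-sum games takes a population of size $\Omega(N^{1/4})$.

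## 1 INTRODUCTION

A traditional evolutionary algorithm (EA) climbs a fixed fitness function. A coevolutionary algorithm (CEA) scores each individual against a population that keeps changing, so it can select winners forever and get nowhere. Luke and Wiegand (2003) asked when this subjective fitness is guaranteed to agree with an objective measure. They looked for a measure on genotypes and found that one exists only when the rows of the payoff matrix are ordered by dominance. Even transitivity is not enough. Their first question for future work was what could be guaranteed in intransitive games.

No measure on genotypes can agree with rock-paper-scissors. However, the state of a CEA is a population, so we ask for a measure on populations. We want one function $\Phi$ such that the subjective fitness of any newcomer, in any population, is the expected amount by which admitting it raises $\Phi$, up to an error $\varepsilon$. A CEA with this property selects for $\Phi$ whatever variation operators it uses.

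With the usual uniform replacement this fails for rock-paper-scissors at every population size. Our main result is that it succeeds in *every* finite symmetric zero-sum game once the population is divided into cohorts that turn over at geometrically separated rates. For $N$ genotypes and payoffs in $[-1,1]$ we prove the following.

- **Existence** (Theorem 2, Corollary 1). For $\varepsilon\le 1/2$, an explicit $\Phi$ exists with population size $O(\varepsilon^{-2}\log(N/\varepsilon))$. The ratio of longest to shortest mean lifetime is $(N/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. Every local maximum of $\Phi$ is an $\varepsilon$-equilibrium.
- **Cost** (Theorems 1 and 4). For odd $N$, some game requires a lifetime ratio of at least $N^{1/(32\varepsilon)-1}$. The population size is optimal up to a constant for large $N$ and $N^{-1/4}\le\varepsilon\le1/4$.
- **Minimum conditions** (Theorem 5). A general finite payoff matrix has such measures for arbitrarily small $\varepsilon$ if and only if it is antisymmetric or symmetric up to column shifts. Transitivity plays no part in the condition.
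- **The need for chance** (Theorem 6). In one game with $O(m^4)$ genotypes, every deterministic, payoff-based replacement rule for $m$ individuals can be made to cycle, although each newcomer beats the entire population.

We first review earlier measures and fix the model. We then show why uniform replacement fails, give the construction, and determine its limits.

## 2 EARLIER MEASURES OF PROGRESS

Guarantees for measures on *genotypes* assume some form of transitivity. Besides the conditions of Luke and Wiegand (2003), Jaśkowski et al. (2008) showed that selection by single-elimination tournaments reproduces the dynamics of an EA in transitive games. Vadori and Savani (2023) showed that a symmetric zero-sum game without ties has a weak separable ordinal potential exactly when it is transitive.

Guarantees for measures on *populations* in intransitive games have typically relied on accumulation. The hall of fame (Rosin and Belew, 1997), monotonic solution concepts (Ficici, 2005) and relative population performance (Balduzzi et al., 2019) all draw on a growing collection of strategies. Our population has fixed size, logarithmic in $N$, and forgets at random.

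In game theory, the counterpart of an objective measure is a *potential* (Monderer and Shapley, 1996). Marden (2012) allowed potentials to depend on an added state, as ours depends on which cohort holds each individual. Decomposition theorems separate the potential part of a game from its cyclic part (Candogan et al., 2011; Hwang and Rey-Bellet, 2011). Zero-sum games do have Lyapunov functions for particular infinite-population dynamics (Hofbauer and Sandholm, 2009). Our requirement is different: an approximate identity for every newcomer, good or bad, in a finite population.

Two ingredients of the construction come from online learning. Geometrically separated time scales, with errors charged to a budget of $\log N$, appear in algorithms for swap regret (Peng and Rubinstein, 2024; Dagan et al., 2024) and calibration (Peng, 2025). Controlling many errors at once through an exponential sum is standard (Cesa-Bianchi and Lugosi, 2006). To our knowledge these ideas have not been used to give zero-sum games a potential.

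## 3 THE STEADY-STATE MODEL

Let $G$ be the set of genotypes. It has $N$ elements unless we say that it is countable. The payoff to $i$ against $j$ is $A_{ij}\in[-1,1]$. We identify each genotype with its unit vector and write $A(a,b)=\sum_{i,j}a_iA_{ij}b_j$.

A population is a tuple $P=(P_1,\dots,P_m)\in G^m$ whose positions we call *slots*. Its vector of proportions is $x_P=\frac1m\sum_kP_k$. The subjective fitness of a newcomer $v$ is its payoff under full mixing, relative to the population mean:

$$u(v\mid P)=A(v,x_P)-A(x_P,x_P).$$

When $A$ is antisymmetric, that is, when the game is symmetric zero-sum, the second term vanishes. We call $P$ an *$\varepsilon$-equilibrium* if $u(v\mid P)\le\varepsilon$ for all $v$.

A *replacement law* is a probability vector $p=(p_1,\dots,p_m)$ with positive entries. In each step, variation and selection supply a newcomer $v$. A slot $k$ is then drawn independently from $p$ and overwritten, giving the population $P^{k\leftarrow v}$. The newcomer may depend on the whole past in any way.

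An occupant of slot $k$ has mean lifetime $1/p_k$. The *spread* of the law is $\Lambda=\max_kp_k/\min_kp_k$, so uniform replacement has $\Lambda=1$.

## 4 PRELIMINARIES

**Definition 1** *The **gain** of a function $\Phi:G^m\to\mathbb R$ is*

$$D\Phi(v\mid P)=\sum_kp_k\,\Phi(P^{k\leftarrow v})-\Phi(P).$$

*We call $\Phi$ an **$\varepsilon$-objective measure** if $|D\Phi(v\mid P)-u(v\mid P)|\le\varepsilon$ for all $P$ and $v$.*

This relaxes the notion of Luke and Wiegand by measuring populations, taking an expectation and allowing an error. It also asks for more, since values must agree and not only ranks. In particular, no offset depending on $P$ is allowed: a newcomer that beats the population by more than $\varepsilon$ must make expected progress.

**Lemma 1** *Let $\Phi$ be an $\varepsilon$-objective measure. In any run with populations $P(t)$ and newcomers $v(t)$,*

$$\Big|\,\mathbb E\Phi(P(T))-\mathbb E\Phi(P(0))-\sum_{t<T}\mathbb E\,u(v(t)\mid P(t))\Big|\le\varepsilon T.$$

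*Hence every limit point of the time average of $\mathbb E\,u(v(t)\mid P(t))$ lies in $[-\varepsilon,\varepsilon]$.*

**Proof** Given the past and $v(t)$, the expected change in $\Phi$ is $D\Phi(v(t)\mid P(t))$. Sum over $t$. The last claim follows because $\Phi$ is bounded on the finite set $G^m$. ∎

### 4.1 TWO CLASSES OF PAYOFF

Subtracting a constant $c_j$ from each column $j$ of $A$ leaves $u$ unchanged.

**Definition 2** *$A$ is **competitive** if $A_{ij}-c_j$ is antisymmetric for some vector $c$. It is **cooperative** if $A_{ij}-c_j$ is symmetric for some vector $c$.*

Every constant-sum matrix is competitive. The matrices $A_{ij}=f_i+g_j$, which include the linear family of Luke and Wiegand, belong to both classes. They are exactly the matrices with a $0$-objective measure for $m=1$.

## 5 UNIFORM REPLACEMENT IS INSUFFICIENT

For $N=2n+1\ge3$, the *circular game* on $\mathbb Z_N$ has $A_{ij}=1$ if $i-j\in\{1,\dots,n\}$, $A_{ij}=-1$ if $i-j\in\{n+1,\dots,2n\}$, and $A_{ii}=0$. For $N=3$ this is rock-paper-scissors.

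**Theorem 1** *If the circular game has an $\varepsilon$-objective measure under a law of spread $\Lambda$, then*

$$\varepsilon\ge\frac1{32(1+\log_N\Lambda)}.$$

*Thus $\Lambda\ge N^{1/(32\varepsilon)-1}$, and uniform replacement has $\varepsilon\ge1/32$ at every population size.*

**Proof** The numbers $p_k$ are covered by at most $1+\log_N\Lambda$ intervals of the form $[\theta/N,\theta]$ with $0<\theta\le1$. Choose the interval containing the most slots. Let $v(t+1)=v(t)+1$ with probability $\theta$ and $v(t+1)=v(t)$ otherwise, independently of everything else.

Consider a slot with replacement probability $p$. As $t\to\infty$, the age of its occupant becomes geometric with parameter $p$. Let $J$ count the increments between that occupant and $v(t)$. Looking backwards, each step contains an increment with probability $\theta$ and then ends the count with probability $p$. So in the limit $\Pr(J=j)=\alpha(1-\beta)\beta^{j-1}$ for $j\ge1$, where

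$$\alpha=\frac{\theta}{\theta(1-p)+p},\qquad\beta=(1-p)\alpha .$$

Summing over residues modulo $N$, the expected payoff of $v(t)$ against this slot tends to

$$\frac{\alpha(1-\beta^n)^2}{1-\beta^N}\ \ge\ \alpha(1-\beta^n)^2\ \ge\ 0.$$

If $\theta/N\le p\le\theta$, then $\alpha\ge1/2$ and $\beta\le(1+p/\theta)^{-1}$. Hence $\beta^n\le(1+n/N)^{-1}\le3/4$, and the limit is at least $1/32$. Average over the slots and apply Lemma 1. ∎

A rotation of the newcomers exploits the slots whose lifetimes match its speed. The remedy is to let only a small share of the population live at any one time scale.

## 6 AN OBJECTIVE MEASURE FOR EVERY ZERO-SUM GAME

**Definition 3** *The **$(K,L)$ cohort law** has $L$ cohorts of $K$ slots each. With $\rho=K^2+1$, it draws cohort $\ell$ with probability*

$$q_\ell=\frac{(\rho-1)\rho^{\ell-1}}{\rho^L-1}$$

*and then draws a uniform slot in that cohort.*

Cohort 1 is the longest lived, and the spread is $\rho^{L-1}$. Every individual still counts equally as an opponent.

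We will give each cohort its own score, determined by the longer-lived cohorts. No single score can reproduce the payoffs of a cyclic game, so each leaves a residual. The next lemma lets us choose each score so that its residual does not reinforce those already incurred. We write $\varphi'(y)[d]$ for the derivative of $\varphi$ at $y$ in direction $d$.

**Lemma 2** *Let $G$ be finite or countable, $A$ antisymmetric, and $\mu$ an absolutely summable real vector on $G$. There is a function $\varphi$, the sum of an affine function and a quadratic form $Q$ with $|Q(d)|\le\|d\|_1^2$, with the following property. For every probability vector $y$ we have $|\varphi(y)|\le11$, and the residual*

$$r(v)=\varphi'(y)[v-y]-A(v,y)$$

*satisfies $|r(v)|\le17$ for all $v$ and*

$$\sum_v\mu_vr(v)+\frac1{81}\sum_v|\mu_v|\,r(v)^2\le0.\tag{1}$$

**Proof** If $\mu=0$, take $\varphi=0$. Otherwise scale $\mu$ so that $\|\mu\|_1=1$, and put $\sigma=\sum_v\mu_v$.

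*Case 1: $|\sigma|\le1/2$.* Let $s_v=\operatorname{sign}\mu_v$ and $\varphi(y)=-4\langle s,y\rangle$. Then $r(v)=-4s_v+4\langle s,y\rangle-A(v,y)$, so $|r(v)|\le9$. Also

$$\sum_v\mu_vr(v)=-4+4\sigma\langle s,y\rangle-A(\mu,y)\le-1.$$

This gives (1).

*Case 2: $|\sigma|>1/2$.* Let $z=\mu/\sigma$, so that $\sum_vz_v=1$ and $\|z\|_1\le2$. Define

$$g_w=A(w,y-z),\qquad\psi(y)=\sum_w|\mu_w|\,g_w^2,\qquad\varphi(y)=A(y,z)+\operatorname{sign}(\sigma)\,\psi(y).$$

Since $|g_w|\le3$, we have $\psi\le9$ and $|\varphi(y)|\le11$. The quadratic part of $\varphi$ is $\pm\sum_w|\mu_w|A(w,d)^2$, which has the required bound.

Antisymmetry gives $A(z,z)=0$, and hence $\langle z,g\rangle=A(z,y)=-A(y,z)$. Therefore

$$r(v)=-g_v+\langle z,g\rangle+\operatorname{sign}(\sigma)\,h(v),\qquad h(v)=2\sum_w|\mu_w|\,g_w\,A(w,v-y).$$

When we sum against $\mu=\sigma z$, the first two terms cancel. For the third, $\sum_vz_vh(v)=-2\psi$. Thus

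$$\sum_v\mu_vr(v)=-2|\sigma|\psi\le-\psi .$$

By Cauchy–Schwarz, $|\langle z,g\rangle|\le2\sqrt\psi$ and $|h(v)|\le4\sqrt\psi$. The triangle inequality in $L^2(|\mu|)$ then gives $\sum_v|\mu_v|r(v)^2\le49\psi$, which proves (1). Finally, $|r(v)|\le3+2+12=17$. ∎

**Theorem 2** *Let $G$ be finite or countable and $A$ antisymmetric with entries in $[-1,1]$. Let $\pi_v>0$ be weights with $\sum_v\pi_v\le1$. Under the $(K,L)$ cohort law there is a function $\Phi$ with $|\Phi|\le11\rho^L$ such that, for every population $P$ and every newcomer $v$,*

$$\big|D\Phi(v\mid P)-u(v\mid P)\big|\le\frac{81}{L}\ln\frac{2(L+1)}{\pi_v}+\frac{26}{K}.$$

**Proof** Let $y_\ell$ be the vector of proportions in cohort $\ell$, so that $x_P=\frac1L\sum_\ell y_\ell$. Put $\eta=1/81$ and $R_0=0$. For $\ell=1,\dots,L$ in turn, let $\varphi_\ell$ be the function that Lemma 2 constructs for

$$\mu_v=\pi_v\sinh(\eta R_{\ell-1}(v)).$$

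Let $r_\ell$ be its residual at $y_\ell$, and set $R_\ell=R_{\ell-1}+r_\ell$. Each $R_\ell$ is bounded, so each $\mu$ is summable. The function $\varphi_\ell$ depends only on cohorts $1,\dots,\ell-1$. Define

$$F_\ell(P)=\varphi_\ell(y_\ell),\qquad\Phi(P)=\frac KL\sum_{\ell=1}^L\frac{F_\ell(P)}{q_\ell}.\tag{2}$$

Since $q_\ell\ge q_1\ge K^2\rho^{-L}$, we have $|\Phi|\le11\rho^L$.

First we bound the accumulated residual. For $|b|\le1$ we have $e^{\pm b}\le1\pm b+b^2$. Together with $\cosh a\le|\sinh a|+1$, this gives

$$\cosh(a+b)\le\cosh a+b\sinh a+b^2|\sinh a|+1.$$

Let $W_\ell=\sum_v\pi_v\cosh(\eta R_\ell(v))$. Take $a=\eta R_{\ell-1}(v)$ and $b=\eta r_\ell(v)$, and sum against $\pi$. By (1),

$$W_\ell\le W_{\ell-1}+\eta\Big(\sum_v\mu_vr_\ell(v)+\eta\sum_v|\mu_v|r_\ell(v)^2\Big)+1\le W_{\ell-1}+1.$$

So $W_L\le L+1$. Keeping only the term for $v$,

$$|R_L(v)|\le81\ln\big(2(L+1)/\pi_v\big).\tag{3}$$

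Second we compute the gain of $F_\ell$. There are three kinds of replacement.

1. A replacement in a cohort numbered above $\ell$ leaves $F_\ell$ unchanged.
2. Replacing a member $w$ of cohort $\ell$ moves $y_\ell$ by $d=(v-w)/K$. It changes $F_\ell$ by $\varphi_\ell'(y_\ell)[d]+Q(d)$, where $|Q(d)|\le4/K^2$. Each of these $K$ slots has probability $q_\ell/K$. Together they contribute $(q_\ell/K)\,\varphi_\ell'(y_\ell)[v-y_\ell]$, with error at most $4q_\ell/K^2$.
3. The cohorts numbered below $\ell$ have total probability at most $q_\ell/(\rho-1)=q_\ell/K^2$. A replacement there changes $F_\ell$ by at most $22$.

By the definition of the residual, it follows that

$$\Big|\frac K{q_\ell}DF_\ell(v\mid P)-A(v,y_\ell)-r_\ell(v)\Big|\le\frac{26}K.$$

Averaging over $\ell$ shows that $D\Phi(v\mid P)$ is within $26/K$ of $A(v,x_P)+R_L(v)/L$. Since $u(v\mid P)=A(v,x_P)$, the theorem follows from (3). ∎

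**Corollary 1** *For $N\ge2$ and $0<\varepsilon\le1/2$ there is a replacement law on $m=O(\varepsilon^{-2}\log(N/\varepsilon))$ slots under which every antisymmetric $N\times N$ matrix with entries in $[-1,1]$ has an $\varepsilon$-objective measure $\Phi$. Both $\Lambda$ and $\max|\Phi|$ are at most $(N/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.*

**Proof** Take $\pi_v=1/N$, $K=\lceil52/\varepsilon\rceil$ and $L=\lceil C\varepsilon^{-1}\ln(N/\varepsilon)\rceil$ for a sufficiently large absolute constant $C$. ∎

For $1/N\le\varepsilon\le1/64$, Theorem 1 shows that the exponent of $N$ in the spread is optimal up to a factor $O(\log(1/\varepsilon))$.

Theorem 2 also covers unbounded representations such as trees. If $v$ has length $|v|$ in a prefix-free binary code, take $\pi_v=2^{-|v|}$. The error is then $O((|v|+\log L)/L+1/K)$, however large the members of the population are.

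### 6.1 CONSEQUENCES FOR THE DYNAMICS

The measure (2) is external. Computing it uses the whole payoff matrix, but the CEA never computes it.

**Theorem 3** *Let $G$ be finite, let $\Phi$ be an $\varepsilon$-objective measure with $\varepsilon>0$, and let $B=\max\Phi-\min\Phi$.*

1. *Subjective fitness and gain rank two offspring in the same order whenever their subjective fitnesses differ by more than $2\varepsilon$.*
2. *If $u(v\mid P)>\varepsilon$, then $\Phi(P^{k\leftarrow v})>\Phi(P)$ for some $k$. So every local maximum of $\Phi$ under single replacements is an $\varepsilon$-equilibrium.*
3. *Suppose an offspring is admitted exactly when $u\ge2\varepsilon$. For any variation operator, the expected number of admissions is at most $B/\varepsilon$. If each genotype is always proposed with probability at least some $\delta>0$, the population almost surely settles at a $2\varepsilon$-equilibrium.*

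**Proof** The first claim is immediate from Definition 1. In the second, the gain is positive, so one of the replacements it averages over must increase $\Phi$.

In the third, each admission raises $\Phi$ by at least $\varepsilon$ in conditional expectation. The expected number of admissions among the first $T$ proposals is therefore at most $B/\varepsilon$, for every $T$. So admissions almost surely cease. Every genotype is almost surely proposed after the last admission, so the final population is a $2\varepsilon$-equilibrium. ∎

Apart from near ties, non-parametric selection among offspring is thus selection on the expected value of one fixed function. That function is tied to the problem being solved: the largest gain available at $P$ is within $\varepsilon$ of the exploitability $\max_vu(v\mid P)$.

The result also bears on the other two questions of Luke and Wiegand.

*Partial mixing.* In a zero-sum game, the mean payoff against uniformly sampled members is an unbiased estimate of $u$. It therefore estimates the gain with bias at most $\varepsilon$. Lemma 1 holds however the samples are used in selection.

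*Two populations.* Given any finite zero-sum game $M$ with payoffs in $[-1,1]$, take pairs as genotypes and put

$$A_{(a,b),(a',b')}=\tfrac12(M_{ab'}-M_{a'b}).$$

Then $u((a,b)\mid P)$ is the mean of the subjective fitnesses of $a$ and $b$, each relative to its own population. Corollary 1 gives a joint objective measure, provided both populations overwrite the same slot in each step.

### 6.2 THE POPULATION SIZE IS OPTIMAL

The next bound follows the probabilistic approach to small-support strategies (Althöfer, 1994; Feder et al., 2007). A *win/lose game* is an antisymmetric matrix whose off-diagonal entries are $\pm1$.

**Theorem 4** *For all sufficiently large $N$ and $N^{-1/4}\le\varepsilon\le1/4$, there is a win/lose game on $N$ genotypes that has no $\varepsilon$-objective measure with $m\le(\ln N)/(64\varepsilon^2)$, under any replacement law.*

**Proof** A maximizer of $\Phi$ is an $\varepsilon$-equilibrium, so it suffices to find a game with no such equilibrium of this size. Decide each pair by a fair coin, and fix a population $P$ of size $m\le(\ln N)/(64\varepsilon^2)$ with proportions $x$. For $v$ outside $P$ we have $u(v\mid P)=\sum_ix_i\xi_i$, a sum of at most $m$ terms with independent signs $\xi_i$. These sums are independent for different $v$. We claim that

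$$\Pr(u>\varepsilon)\ge e^{-16\varepsilon^2m}/16\ge N^{-1/4}/16.$$

If some $x_i>\varepsilon$, symmetry gives probability at least $1/4$. Otherwise, consider the tilted distribution that independently forces each sign to $+1$ with probability $4\varepsilon$ and leaves it fair otherwise. The total forced weight has mean $4\varepsilon$ and variance at most $4\varepsilon^2$. By Chebyshev's inequality it exceeds $\varepsilon$ with probability at least $5/9$. The unforced sum is symmetric, so the tilted probability of $u>\varepsilon$ exceeds $1/4$. The tilted density is $\prod_i(1+4\varepsilon\xi_i)$, whose second moment is at most $e^{16\varepsilon^2m}$. Cauchy–Schwarz now gives the claim.

Since $m\le\sqrt N\ln N$, the population $P$ is an $\varepsilon$-equilibrium with probability $\exp(-\Omega(N^{3/4}))$. There are only $\exp(O(\sqrt N\ln^2N))$ populations to consider, so a union bound finishes the proof. ∎

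## 7 BEYOND ZERO-SUM GAMES

Mean fitness is a classical objective for symmetric matrices (Hofbauer and Sigmund, 1998), and it works with equal lifetimes. Antisymmetric matrices can be handled with very unequal lifetimes. We now show that no replacement law serves a matrix that mixes the two.

**Theorem 5** *Let $G$ be finite. The following are equivalent.*

1. *For every $\varepsilon>0$, $A$ has an $\varepsilon$-objective measure under some replacement law.*
2. *$A$ is competitive or cooperative.*

**Proof** If $A$ is competitive, shift its columns, rescale and apply Corollary 1. If it is cooperative, shift its columns to obtain a symmetric matrix $S$. Use uniform replacement and $\Phi(P)=\frac m2S(x_P,x_P)$. Replacing $w$ by $v$ changes $\Phi$ by $S(v-w,x_P)+O(1/m)$. Averaging over the slots gives $u(v\mid P)+O(1/m)$.

For the converse, let $Z$ be the space of real vectors on $G$ whose entries sum to zero. If $A(a,a)=0$ throughout $Z$, taking $a=i-j$ shows that $A_{ij}-A_{jj}$ is antisymmetric. If $A(b,c)=A(c,b)$ throughout $Z$, fix a genotype $0$ and take $b=i-0$, $c=j-0$, as differences of unit vectors. This shows that $A_{ij}-(A_{0j}-A_{j0})$ is symmetric.

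So if $A$ is in neither class, there are $a,b,c\in Z$ with

$$A(a,a)\ne0,\qquad A(b,c)\ne A(c,b).$$

Scale them so that all their entries are at most $1/(2N)$ in absolute value. Let $\Phi$ be an $\varepsilon$-objective measure under any law. We bound $\varepsilon$ below by a positive constant depending only on $A$.

*Step 1: a small error forces a large population.* For a function $\Psi$ on populations, put

$$(D_b\Psi)(P)=\sum_vb_v\sum_kp_k\Psi(P^{k\leftarrow v}).$$

This operator has norm at most $\|b\|_1\le1/2$ in the supremum norm. The operators $D_b$ and $D_c$ commute. Indeed, the terms that overwrite one slot twice sum to zero because $b,c\in Z$, and overwrites of different slots commute.

By Definition 1, $D_b\Phi$ is within $\varepsilon/2$ of the function $P\mapsto A(b,x_P)$. Applying $D_c$ to that function gives the constant $A(b,c)/m$. Comparing $D_cD_b\Phi$ with $D_bD_c\Phi$ yields

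$$|A(b,c)-A(c,b)|/m\le\varepsilon/2.\tag{4}$$

*Step 2: a large population fails at some frequency.* From here on $\mathrm i$ is the imaginary unit, and $A$ is extended bilinearly to complex vectors. Put

$$H_k(\theta)=\frac{p_k}{e^{\mathrm i\theta}-1+p_k},\qquad H=\frac1m\sum_kH_k.$$

Then $|H_k|\le1$, $H(0)=1$ and $H(\pi)<0$. Fix $\theta\in(0,\pi)$ with $\operatorname{Re}H=1/2$. At this frequency $1-H=\bar H$ and $|H|\ge1/2$.

Let $w$ be either $a$ or $b+\mathrm ic$, and let $o$ be the uniform distribution on $G$. Draw the newcomers independently with laws $n(t)=o+\operatorname{Re}(we^{\mathrm i\theta t})$. The probability vectors

$$y_k(t)=o+\operatorname{Re}(H_kwe^{\mathrm i\theta t})$$

satisfy $y_k(t+1)=(1-p_k)y_k(t)+p_kn(t)$. If we start the slots independently with laws $y_k(0)$, then slot $k$ has law $y_k(t)$ at all times.

The slots remain nearly uncorrelated. Let $C_{jk}(t)=\mathbb E\,A(P_j(t),P_k(t))-A(y_j(t),y_k(t))$. For $j\ne k$ we have $C_{jk}(0)=0$, and expanding one step gives

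$$C_{jk}(t+1)=(1-p_j-p_k)\,C_{jk}(t)-p_jp_k\,A\big(n(t)-y_j(t),\,n(t)-y_k(t)\big).$$

Hence $|C_{jk}|\le4p_jp_k/(p_j+p_k)\le p_j+p_k$. Also $|C_{kk}|\le2$. Writing $y=\frac1m\sum_ky_k$, we obtain

$$\big|\,\mathbb E\,u(v(t)\mid P(t))-A\big(n(t)-y(t),\,y(t)\big)\big|\le4/m.$$

Now $n(t)-y(t)=\operatorname{Re}(\bar Hwe^{\mathrm i\theta t})$ and $y(t)=o+\operatorname{Re}(Hwe^{\mathrm i\theta t})$. Since $0<\theta<\pi$, the time average of $A(n-y,y)$ is $\frac12\operatorname{Re}\big(H^2A(\bar w,w)\big)$. Lemma 1 gives

$$\tfrac12\big|\operatorname{Re}\big(H^2A(\bar w,w)\big)\big|\le\varepsilon+4/m.\tag{5}$$

For $w=a$, the number $A(\bar w,w)$ is real and nonzero. For $w=b+\mathrm ic$, its imaginary part is $A(b,c)-A(c,b)\ne0$. These two numbers span $\mathbb C$ over $\mathbb R$. So for one choice of $w$ the left side of (5) is at least $\kappa|H|^2\ge\kappa/4$, where $\kappa>0$ depends only on $A$. Together with (4), this bounds $\varepsilon$ away from zero. ∎

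Inequality (4) also shows that the error in Definition 1 cannot be dropped. In a finite population, only cooperative matrices can have $\varepsilon=0$.

## 8 BEYOND EXPECTED PROGRESS

Our measure rises in expectation, and individual steps can lower it. We might hope that a rule which examines the results of the games could make progress certain. With a small population it cannot.

**Definition 4** *A **subjective rule** manages $m$ slots deterministically. When a newcomer arrives, the rule is told all payoffs among the $m+1$ individuals present and which of them share a genotype. It remembers everything it has been told, but has no other access to genotypes. It removes one individual, and the newcomer, if retained, takes the freed slot.*

**Theorem 6** *For every $m$ there is a win/lose game with at most $108(m+2)^4$ genotypes with the following property. Every subjective rule has an infinite run in which each newcomer beats every member of the population it meets. Consequently, no function of the population strictly increases at all such steps.*

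On bit strings of length $n$, a subjective rule therefore needs $\Omega(2^{n/4})$ slots to guarantee such a function in every game. For fixed $\varepsilon$, random replacement achieves an $\varepsilon$-objective measure with $O(n)$ slots.

The proof uses a lemma on time-stamps. Israeli and Li (1993) showed that time-stamps issued without knowledge of the future need exponentially many labels. We show that polynomially many suffice when all lifetimes are known in advance. The decomposition is modeled on the tree-partitions of Ding and Oporowski (1995).

**Lemma 3** *For each $M$ there is a win/lose game on at most $3(6M+3)^2M(M+1)$ labels with the following property. Take any finite family of closed intervals with all endpoints distinct and at most $M$ intervals through any point. The intervals can be labeled so that, whenever two intersect, the label of the later-starting one beats the label of the other.*

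**Proof** Call the intervals *lives* and their left endpoints *births*. We define labels from which the birth order of any two intersecting lives can be read by a procedure that does not depend on the family.

*Windows.* We build a tree of open intervals, called windows, with root $\mathbb R$. A life *straddles* a window $W$ if it meets $W$ but is not contained in it. Such a life contains an endpoint of $W$, so at most $2M$ lives straddle $W$. Each of them has at most one endpoint inside $W$.

A window containing no life is a leaf. Any other window $W$ is cut at all endpoints of its straddlers that lie inside it. It is also cut at one further point, which lies in some life contained in $W$ and is not an endpoint of any life. The resulting pieces, at most $2M+2$ of them, are its children. Each child contains fewer lives than $W$, so the tree is finite.

Let $h(I)$ be the deepest window containing the life $I$. The birth of $I$ is not a cut point of $h(I)$, so it lies in a child of $h(I)$, which we call $s(I)$. We use the following fact.

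> (i) If $J$ straddles $W$ and has an endpoint in $W$, then $h(J)$ is the parent of $W$. If that endpoint is its birth, then $s(J)=W$.

Indeed, if $J$ also straddled the parent, that endpoint would have been a cut point and would not lie in $W$.

*Colors.* Color the windows level by level with colors $c(\cdot)\in\{1,\dots,6M+3\}$. For the children of $W$, forbid $c(W)$, and forbid $c(h(J))$ and $c(s(J))$ for each $J$ straddling $W$. These windows are no deeper than $W$, so they are already colored. At most $4M+1$ colors are forbidden. We can therefore give the children permitted colors that strictly increase from left to right.

> (ii) If $J$ straddles $V$, then $c(V)\ne c(h(J))$. Moreover, $c(V)=c(s(J))$ only if $V=s(J)$.

To see this, let $W$ be the parent of $V$. If $J$ straddles $W$, both colors were forbidden. Otherwise $h(J)=W$, whose color was forbidden, and $s(J)$ is $V$ or a sibling of $V$.

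*Labels.* Let $a(I)$ count the lives born before $I$ that contain the right endpoint of $h(I)$. This count is $0$ if that endpoint is infinite. Let $b(I)$ count the lives born no later than $I$ that contain the right endpoint of $s(I)$. This count includes $I$ itself. The label of $I$ is

$$\big(c(h(I)),\ c(s(I)),\ a(I),\ b(I),\ \operatorname{depth}h(I)\bmod3\big).$$

Since $0\le a\le M$ and $1\le b\le M$, the number of labels is as claimed.

*Reading the order.* Let $I$ and $J$ intersect. Then $h(I)$ and $h(J)$ are equal, or one is a proper descendant of the other. In the latter case the life with the higher window straddles the lower window. By (ii), the first coordinates of the labels tell us whether $h(I)=h(J)$. If so, the earlier birth has the lexicographically smaller pair $(c(s(\cdot)),b(\cdot))$.

Suppose instead that $h(I)$ is a proper descendant of $h(J)$. We claim that $a(I)\ge a(J)$, with strict inequality unless $h(I)$ is a child of $h(J)$.

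Let $V$ be the child of $h(J)$ containing $I$, and let $X$ be a life counted by $a(J)$. Then $X$ straddles $h(J)$, so its birth is not in $V$. That birth precedes the birth of $J$, and hence precedes the end of $I$. So $X$ starts at or before the left endpoint of $V$ and lasts at least to the right endpoint of $h(J)$. It is therefore counted by $a(I)$. If $h(I)$ is not a child of $h(J)$, then (i) shows that $J$ covers $h(I)$. In that case $J$ is counted by $a(I)$ but not by $a(J)$. This proves the claim.

The labels thus reveal which life has the lower window. It is the one with larger $a$ or, in a tie, the one whose depth is greater by $1$ modulo $3$. Say it is $I$. There are two cases.

1. If $c(h(I))\ne c(s(J))$, then by (i) $J$ is not born in $h(I)$. Since $J$ meets $h(I)$, it was born before $I$.
2. If $c(h(I))=c(s(J))$, then $h(I)=s(J)$ by (ii). Now $a(I)$ and $b(J)$ count, in birth order, the lives through the same point. So $J$ was born before $I$ exactly when $b(J)\le a(I)$.

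Declare that one label beats another if, in some family, they label the later-born and the earlier-born of two intersecting lives, respectively. The procedure above shows that this relation is asymmetric. Decide the remaining pairs arbitrarily. ∎

**Proof of Theorem 6** Use the game of Lemma 3 with $M=m+1$. It has at most $108(m+2)^4$ genotypes.

Fix a subjective rule and assign a birth order to the initial members. Simulate the rule on fictitious reports, in which all individuals present have distinct genotypes and the younger of any two always wins. The rule produces a fixed infinite schedule of births and removals, with at most $m+1$ individuals present at once.

Truncate the schedule after $T$ steps and remove the survivors one at a time. Lemma 3 assigns genotypes to these individuals so that all the fictitious reports are true. There are finitely many genotypes, so König's lemma gives one assignment that works for the entire schedule.

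Given these genotypes, the rule receives the simulated reports and follows the simulated schedule. Each newcomer beats the whole population. Since $G^m$ is finite, some population recurs, and no function of the population can have increased at every step in between. ∎

## 9 CONCLUSIONS AND FUTURE WORK

Whether subjective fitness tracks an objective depends on how the population forgets as well as on the game. Under cohort replacement, every finite symmetric zero-sum game has an approximate objective measure on populations of logarithmic size. Competitive and cooperative matrices are the only finite ones for which the approximation can be made arbitrarily good.

The guarantee has a cost. It holds in expectation, and in the worst case lifetimes must span a ratio of $N^{\Omega(1/\varepsilon)}$ for small $\varepsilon$. It identifies what the CEA optimizes and does not promise that the optimization is fast.

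Three questions remain open. First, can the factor $\log(1/\varepsilon)$ be removed from the exponent of the spread? Second, what is the right exponent in Theorem 6, and does a polynomial bound hold for rules that may inspect genotypes? Third, Theorem 5 concerns agreement of values. Which further matrices have a population measure whose gain agrees with subjective fitness only in sign?
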